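# Asymptotically Exact Blended Dynamics at Finite Gain in Open Quantum Networks on Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of $n$ qubits with bounded, heterogeneous, local Hamiltonian and dissipative interactions, coupled by random swaps with gain $K$ on a bounded-degree graph with a spectral gap. Averaging the local generators on product states gives a nonlinear blended dynamics on the Bloch ball, and we assume that none of its trajectories stays pure. For $K$ above a threshold independent of $n$, and for $n\ge e^{CK}$, we prove that an $O(1/K)$ correction of this three-dimensional vector field closes the network dynamics. For every initial state, entangled or not, the corrected flow transports the law of the average Bloch vector with error $O(e^{-cKt}+n^{-c})$ per unit time. This law also determines the local reduced states, on average over the nodes. A globally exponentially stable equilibrium of the corrected field yields local relaxation at a size-independent rate, up to $O(n^{-c})$, and a strict trapping region holds the network for a time exponential in $n$. For identical product initial states we also compute the collective fluctuations on bounded time intervals. An example exhibits relaxation, bistability and entanglement.

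## 1 Introduction

Swap interactions are the quantum counterpart of diffusive coupling. Acting alone, they drive a network to a permutation-invariant state [1, 2]. A physical network also has Hamiltonians and dissipation, which vary from node to node and couple neighboring qubits. The basic question is what collective behavior results.

For classical networks, blended dynamics theory gives an answer. Strongly coupled agents follow the average of their vector fields [3, 4], and stable equilibria and periodic orbits of the average persist at large finite gain [5]. The reduced model has the dimension of a single agent.

Wen, Ren, Wang, Shim and Shi [6] brought this theory to open quantum networks. When every term acts on one qubit, the reduced states obey a closed linear system, a fact also used in [7]. For interacting qubits, [6] projects the master equation onto the permutation-invariant operators and proves closeness on finite time intervals. The dimension of that model grows with $n$. The sufficient gain grows with the norm of the whole generator, which is generally of order $n$. The strong-coupling theory of Burgarth et al. [8] is uniform in time, but it also needs a gain above this norm. These results therefore do not describe a large interacting network at a fixed gain.

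Nonlinear one-body equations are known in limits where local correlations disappear. Examples are all-to-all quantum interactions of strength $1/n$ [9, 10, 11] and classical particle systems whose stirring rate tends to infinity [12, 13]. At fixed gain and bounded degree, neighboring qubits generally stay correlated however large the network is. The hierarchy of equations for the reduced states then does not truncate.

In this paper we prove that the hierarchy nevertheless closes on three variables. We assume bounded local interactions, bounded degree, a spectral gap, and that no blended trajectory stays pure. The gain exceeds a threshold independent of $n$, and $n\ge e^{CK}$. The main results are as follows.

- There is a vector field $F_K$, within $O(1/K)$ of the blended field in $C^1$, that governs the average Bloch vector for every initial state. After a transient, the error per unit time is $O(n^{-c})$ at all later times (Theorem 1). The local reduced states are determined by the same variables, on average over the nodes (Theorem 2).
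- If $F_K$ has a globally exponentially stable equilibrium, these reduced states relax at a size-independent rate, up to $O(n^{-c})$ (Theorem 3). A strict trapping region of $F_K$ holds the network for a time exponential in $n$ (Theorem 4). The stability margins may be much smaller than $1/K$.
- For identical product initial states and bounded times, the collective fluctuations follow a Lyapunov equation up to $O(1/K)$ (Theorem 5). This gives examples of entanglement that survives arbitrarily strong swapping, a non-classical collective behavior of the kind sought in [6].

Unlike the estimates in [6, 8], these results concern collective and node-averaged quantities, and not the full density operator.

The proof establishes a squeezing property, as in the theory of inertial manifolds [14], using local derivatives of observables [15, 16]. Two further tools are needed. The first is a seminorm defined by perturbed histories of the network, in which the estimates close at the second derivative. The second is a variational lemma that reduces arbitrary states to states with small collective fluctuations. It uses an entropy argument in the spirit of [17].

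Section 2 collects preliminaries and Section 3 defines the model. Section 4 states the closure theorems, Section 5 gives their consequences, and Section 6 concludes. The proofs are in the Appendices.

## 2 Preliminaries

### 2.1 Open Quantum Systems

With $\hbar=1$, a Lindblad generator has the form $\mathcal G\rho=-\imath[H,\rho]+\sum_L\mathcal D(L)\rho$, where $\mathcal D(L)\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$. We write $\rho(X)=\operatorname{tr}(\rho X)$ and $\|X\|_\rho=\rho(X^\dagger X)^{1/2}$.

The Heisenberg propagator $P_{s,t}$ is defined by $\rho_t(X)=\rho_s(P_{s,t}X)$, and $P_t=P_{0,t}$. It is unital and completely positive. Hence [18]
$$
(PX)^\dagger (PX)\le P(X^\dagger X),\qquad (PZ)^{-1}\le P(Z^{-1})\quad\text{for }Z>0. \tag{1}
$$
For Hermitian $X$, let $\Gamma(X)=\mathcal G^*(X^2)-\{X,\mathcal G^*X\}=\sum_L[L,X]^\dagger[L,X]$. Differentiating $\rho_s((P_{s,t}X)^2)$ gives
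$$
\operatorname{Var}_{\rho_t}X=\operatorname{Var}_{\rho_0}(P_{0,t}X)+\int_0^t\rho_s\big(\Gamma(P_{s,t}X)\big)\,ds. \tag{2}
$$

### 2.2 Graph Laplacians

Let $\mathrm G$ be a connected graph on $\{1,\dots,n\}$ with edge weights $a_e>0$. Let $Q_1$ be its Laplacian and $\lambda_{\rm m}$ the smallest nonzero eigenvalue of $Q_1$.

An edge $e$ acts on tuples of nodes as a transposition. On ordered pairs $\mathbf j$ of distinct nodes, define $(Q_2h)_{\mathbf j}=\sum_ea_e(h_{\mathbf j}-h_{e\mathbf j})$. Caputo, Liggett and Richthammer [19] proved that the interchange process on any weighted graph has spectral gap $\lambda_{\rm m}$. Since $Q_2$ describes two particles of that process, its kernel consists of the constants and its gap is at least $\lambda_{\rm m}$.

### 2.3 Notations

The closed unit ball of $\mathbb R^3$ is $\mathbb B$. The vector of Pauli matrices is $\sigma$, and $\varrho_x=(I+x\cdot\sigma)/2$. The reduced state on a set $S$ is $\rho|_S$. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. The Wasserstein distance $\mathcal W(\nu,\nu')$ is the supremum of $\int f\,d(\nu-\nu')$ over 1-Lipschitz $f$. The image of a measure $\nu$ under a map $\Phi$ is $\Phi_\#\nu$.

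## 3 Swap-Coupled Networks and Their Blended Dynamics

We consider the master equation of [6],
$$
\dot\rho=\mathcal G\rho=\mathcal L\rho+K\mathcal Q\rho,\qquad \mathcal Q=\sum_ea_e(\mathcal U_e-\mathrm{id}), \tag{3}
$$
where $\mathcal U_e$ is conjugation by the swap on the edge $e$.

**Assumption 1.** The weights satisfy $a_e\le1$, and $\lambda_{\rm m}\ge\lambda>0$. The graph $\mathrm G$ is contained in a graph on the same nodes with degrees at most $D$, where $D\ge2$. Denote the distance in this larger graph by $d$ and its closed neighborhoods by $S_j$. Then $\mathcal L=\sum_j\mathcal L_j$, where $\mathcal L_j=-\imath[H_j,\cdot]+\sum_l\mathcal D(L_{jl})$ acts on $S_j$ and $\|H_j\|+\sum_l\|L_{jl}\|^2\le J$.

The terms $\mathcal L_j$ may all be different.

A *local average* is an observable $A=\frac1n\sum_jA_j$, where $A_j$ is Hermitian, acts on $S_j$, and has $\|A_j\|\le1$. Its *symbol* is the polynomial $\bar A(x)=\operatorname{tr}(\varrho_x^{\otimes n}A)$. Put
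$$
M=\frac1n\sum_j\sigma^{(j)},\qquad V=\mathcal L^*M,\qquad m(t)=\rho_t(M).
$$
The components of $V$ are bounded multiples of local averages. Swaps conserve $M$, so $\dot m=\rho_t(V)$.

**Definition 1 (Nonlinear Blended Dynamics).** The blended dynamics of (3) is $\dot x=F(x)$, where $F=\bar V$. Its flow is $\Phi_t$.

For one-qubit terms, $F$ is the average of the local generators, as in Example 1 of [6]. Interactions make it nonlinear. The ball $\mathbb B$ is forward invariant, because $x\cdot M\le I$ forces $x\cdot F(x)\le0$ when $|x|=1$. To make all flows global, we multiply $F$ by a fixed smooth cutoff equal to one on $2\mathbb B$.

**Assumption 2.** There is $\delta>0$ such that $|\Phi_1(x)|\le1-2\delta$ for all $x\in\mathbb B$.

The flow maps the open ball into itself and is analytic in time. Hence such a $\delta$ exists unless some blended trajectory stays on the unit sphere forever.

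A general state need not have a definite Bloch vector, so we describe it by a law.

**Definition 2 (Collective Law).** Measure each qubit along an independent, uniformly chosen coordinate axis, with outcome $\xi_j\in\{\pm e_1,\pm e_2,\pm e_3\}$. The collective law $\nu_t$ is the law, in the state $\rho_t$, of the point of $\mathbb B$ nearest to $\frac3n\sum_j\xi_j$.

From now on, $K^*$, $C$ and $c$ denote positive constants that depend only on $D,J,\lambda,\delta$.

## 4 Emergence of a Closed Dynamics

### 4.1 Closure at Finite Gain

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $K\ge K^*$ and $n\ge e^{CK}$. There is a smooth vector field $F_K$ on $\mathbb R^3$, with flow $\Phi^K$ and $\|F_K-F\|_{C^1}\le C/K$, that has the following property. For every initial state, every $t\ge2$ and every $s\in[0,1]$,
$$
\mathcal W\big(\nu_{t+s},(\Phi^K_s)_\#\nu_t\big)\le\varepsilon(t):=C\big(e^{-cKt}+n^{-c}\big).
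$$

The proof is in Appendix C. The error contains no term of order $1/K$. At fixed gain, it vanishes as $t$ and $n$ tend to infinity in any order. In particular, the collective law of every stationary state is invariant under $\Phi_1^K$ up to $Cn^{-c}$.

The field $F_K$ depends on the network but not on the initial state. We prove that it exists, and do not claim that it is unique or give a formula for it. The next example shows that the correction is necessary.

**Example 1.** Take a bipartite $D$-regular expander with unit weights. Let $H_j=\pm\frac12\sigma_3^{(j)}$ on its two sides, and reset every qubit to $\varrho_{e_1/2}$ at unit rate. Then $F(x)=e_1/2-x$. The stationary values $z_\pm$ of $x_1+\imath x_2$ on the two sides satisfy
$$
0=\pm\imath z_\pm+\tfrac12-z_\pm+KD(z_\mp-z_\pm).
$$
Their mean is $\frac12-\frac1{4(1+KD)}$ for every $n$. Thus Theorem 1 fails with $F$ in place of $F_K$, and the order $1/K$ of the correction is optimal. $\square$

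### 4.2 Determination of the Local States

**Theorem 2.** Under the hypotheses of Theorem 1, each local average $A$ has a smooth corrected symbol $\bar A_K$, with $\|\bar A_K-\bar A\|_{C^1}\le C/K$, such that
$$
\Big|\rho_t(A)-\int\bar A_K\,d\nu_t\Big|\le\varepsilon(t)
$$
for every initial state and every $t\ge2$. Consequently, any two solutions of (3) satisfy, for $t,t'\ge2$,
$$
\frac1n\sum_j\big\|\rho_t|_{S_j}-\rho'_{t'}|_{S_j}\big\|_1\le C\,\mathcal W(\nu_t,\nu'_{t'})+\varepsilon(t)+\varepsilon(t'). \tag{4}
$$

The proof is in Appendix C. Correlations between neighbors persist, but on average over the nodes they carry no memory beyond the collective law. Neighborhoods of any fixed radius are covered by enlarging the graph in Assumption 1, which changes the constants.

## 5 Emergence of Relaxation, Memory and Entanglement

The hypotheses of Theorem 1 are in force throughout this section.

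### 5.1 Relaxing at a Size-Independent Rate

**Theorem 3.** Suppose there are $x_K\in\mathbb B$ and $\tau\ge1$ such that $|\Phi^K_\tau(x)-x_K|\le\frac12|x-x_K|$ on $\mathbb B$. Then every solution $\rho_t$ and every stationary state $\rho_\infty$ satisfy
$$
\int|x-x_K|\,d\nu_t+\frac1n\sum_j\big\|\rho_t|_{S_j}-\rho_\infty|_{S_j}\big\|_1\le C'\big(e^{-c't}+n^{-c}\big),\qquad t\ge0,
$$
where $C',c'>0$ depend also on $\tau$. The supposition holds if $F$ has an equilibrium with Hurwitz Jacobian that attracts all of $\mathbb B$, and $K$ exceeds a threshold depending also on $F$.

The proof is in Appendix D. This is a node-averaged counterpart of Theorem 1 of [6] for interacting qubits and arbitrary initial states.

### 5.2 Trapping for Exponentially Long Times

**Theorem 4.** Let $U$ be a real polynomial and let $\epsilon>0$. Suppose that $F_K\cdot\nabla U\le-\epsilon$ on $\mathbb B\cap\{|U|\le\epsilon\}$. There are $t_0,C',c'>0$, depending also on $U,\epsilon,K$, such that for every initial state and all $t\ge t'\ge t_0$,
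$$
\nu_t(U\ge\epsilon)\le\nu_{t'}(U>-\epsilon)+C'n^{-c'}+C'(t-t')e^{-c'n}.
$$
In particular, suppose $F$ has two distinct equilibria $x^\pm\in\mathbb B$ with Hurwitz Jacobians, and $K$ exceeds a threshold depending also on $F$. Then the solutions started at $\varrho_{x^\pm}^{\otimes n}$ satisfy $\|\rho^+_t-\rho^-_t\|_1\ge2-C'n^{-c'}$ for $t\le e^{c'n}$, with $C',c'$ depending also on $F$ and $K$.

The proof is in Appendix E. The first statements of Theorems 3 and 4 impose no relation between the gain and the margins $1/\tau$ and $\epsilon$. They therefore apply near a bifurcation, where an error of order $1/K$ could change the answer.

### 5.3 Collective Fluctuations

Define a real symmetric matrix $G(x)$ by requiring $u^\top G(x)u$ to be the symbol of $n\sum_{j,l}[L_{jl},u\cdot M]^\dagger[L_{jl},u\cdot M]$ for all $u\in\mathbb R^3$.

**Theorem 5.** Let $\rho_0=\varrho_{x_0}^{\otimes n}$. Along the trajectory $\Phi_t(x_0)$, let $\Sigma$ solve
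$$
\dot\Sigma=F'\Sigma+\Sigma F'^\top+G,\qquad \Sigma(0)=I-x_0x_0^\top .
$$
If $n\ge e^{CK(t+1)}$, then for every unit vector $u$,
$$
|m(t)-\Phi_t(x_0)|+\big|n\operatorname{Var}_{\rho_t}(u\cdot M)-u^\top\Sigma(t)u\big|\le Ce^{Ct}/K .
$$

The proof is in Appendix F. Fluctuation equations of this type are known for all-to-all models [10].

**Example 2.** On a bounded-degree expander, take $H=\sum_{\{j,k\}}g_{jk}\sigma_1^{(j)}\sigma_2^{(k)}$, with bounded couplings and one orientation for each edge. Put $\chi=\frac2n\sum g_{jk}$. Let nine tenths of the qubits decay to $\varrho_{e_3}$ and the others to $\varrho_{-e_3}$, all at rate 2 and in any arrangement. This is a heterogeneous relative of the model in [20]. With $z=4/5$,
$$
F(x)=\big((\chi x_3-1)x_1,\ -(\chi x_3+1)x_2,\ \chi(x_2^2-x_1^2)+2(z-x_3)\big).
$$
Since $x\cdot F\le z^2-|x|^2$, Assumption 2 holds with $\delta=0.08$.

For $0\le\chi<5/4$, the function $|x-ze_3|^2$ decays exponentially. Theorem 3 then gives local relaxation at large gain. For $\chi>5/4$, there are two equilibria with $x_2=0$, $x_3=1/\chi$ and $x_1^2=2(z-1/\chi)/\chi$. Both have Hurwitz Jacobians, so Theorem 4 gives exponentially long memory.

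Finally, take $\chi=1$ and $x_0=ze_3$. Then $G_{22}=2$ and $\Sigma_{22}(t)=\frac59+\frac49e^{-18t/5}$, which is below $0.57<z^2$ for $t\ge1$. Every fully separable state satisfies $n\operatorname{Var}_\rho M_2\ge\rho(M_3)^2$ [21]. By Theorem 5, the state at any fixed time $t\ge1$ is entangled for all large $K$ and all $n\ge e^{CK(t+1)}$. The violation of the inequality is bounded away from zero. $\square$

## 6 Conclusion

Under Assumptions 1 and 2, a large interacting quantum network at a fixed, sufficiently large gain reduces to a three-dimensional flow. The reduction holds for all initial states, and its error per unit time is uniformly small after a transient.

The exponent $c$ given by the proof is small, and we have not optimized it. Other open questions are how to compute $F_K$ efficiently, whether Theorem 3 extends to mixing in trace norm, and what remains true without a spectral gap.

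## Appendix A: Derivatives and Sharp States

Put $\beta=K\lambda/4$ and take $K\ge1$ large. Let $v_*\le C$ bound $|\rho(V)|$ over all states. A time-dependent generator $\mathcal G_s=\mathcal L_s+K\mathcal Q$ is *admissible* if its local terms are continuous in $s$ and satisfy Assumption 1 with $J+4v_*/\delta$ in place of $J$. Lemmas 1–8 hold for all admissible generators.

Let $\Pi_S$ be the normalized partial trace over $S$, tensored with the identity. Define $\partial_j^aX=\Pi_j(\sigma_a^{(j)}X)$, so that
$$
X=\Pi_jX+\sigma^{(j)}\cdot\partial_jX .
$$
The maps $\partial^a_j$ commute, preserve Hermiticity and contract the operator norm. Also $\partial_j^a\partial_j^b=0$. Norms of $\partial_jX$ and $\partial_i\partial_jX$ are summed over the Pauli indices. The sum $\bar\partial=\sum_j\partial_j$ commutes with $\mathcal Q$, and the symbol of $\bar\partial A$ is $\nabla\bar A$.

Telescoping gives
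$$
X-\Pi_SX=\sum_{k\in S}\Pi_{\{i\in S:\,i<k\}}\big(\sigma^{(k)}\cdot\partial_kX\big). \tag{5}
$$
Let $\mathcal T$ denote any superoperator of norm at most $C$ acting on at most $D+1$ nodes. If such a map acts on $S$ and annihilates $I$, then (5) writes it as a sum of terms $\mathcal T\partial_k$ with $k\in S$. This applies to $[L,\cdot]/\|L\|$ for each jump operator $L$, so
$$
\|\Gamma(X)\|\le CK\sum_j\|\partial_jX\|^2. \tag{6}
$$

For a tuple $\mathbf j$ of one or two distinct nodes, let $\mathcal G_{\setminus\mathbf j}$ be the generator with the swaps on edges meeting $\mathbf j$ turned off. Since $\partial_{\mathbf j}\mathcal U_e=\mathcal U_e\partial_{e\mathbf j}$,
$$
\partial_{\mathbf j}\mathcal G^*=\mathcal G^*_{\setminus\mathbf j}\partial_{\mathbf j}+K\sum_{e\cap\mathbf j\ne\emptyset}a_e(\mathcal U_e\partial_{e\mathbf j}-\partial_{\mathbf j})+[\partial_{\mathbf j},\mathcal L^*]. \tag{7}
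$$
By (5), the last commutator is a sum of boundedly many terms of the following kinds.

- For $\mathbf j=j$, the terms are $\mathcal T\partial_k$ with $d(j,k)\le2$.
- For $\mathbf j=(i,j)$, they are $\mathcal T\partial_k\partial_j$ with $d(i,k)\le2$ and $\mathcal T\partial_i\partial_k$ with $d(j,k)\le2$. When $d(i,j)\le2$, there are also terms $\mathcal T\partial_k$ with $d(i,k)\le2$.

For $q\in\{1,4\}$, define the locality seminorm
$$
[X]_q=\inf\Big\{\max_i\sum_j(2D)^{q\,d(i,j)}\|\partial_jX_i\|\ :\ X=\frac1n\sum_iX_i\Big\}.
$$

**Lemma 1.** The propagator $P_{s,t}$ increases the $\ell^1$, $\ell^2$ and $\ell^\infty$ norms of $(\|\partial_jX\|)_j$ by a factor at most $e^{C(t-s)}$. It increases $[X]_q$ by a factor at most $e^{CK(t-s)}$. Moreover,
$$
\|\partial_jX\|\le\frac2n[X]_1,\qquad [\bar\partial^aX]_1+n\sum_k\|\partial_j\partial_kX\|\le C[X]_4 .
$$

*Proof.* By (7) and Duhamel's formula, the vector $(\|\partial_jP_{s,t}X\|)_j$ is dominated by $e^{(t-s)(E-KQ_1)}$ applied to $(\|\partial_jX\|)_j$. Here $E_{jk}=C$ if $d(j,k)\le2$, and $E_{jk}=0$ otherwise. The matrices $e^{-uQ_1}$ are doubly stochastic, which gives the first claim. The weights in $[X]_q$ change by a bounded factor over distance two, which gives the second.

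The remaining bounds follow from $\sum_j(2D)^{-d(i,j)}\le2$ and $\|\partial_j\partial_kX_i\|\le3\|\partial_jX_i\|^{1/2}\|\partial_kX_i\|^{1/2}$. $\square$

A state $\rho$ is *$\eta$-sharp* if $\eta\ge n^{-1/2}$ and $\operatorname{Var}_\rho X\le\eta^2[X]_1^2$ for all Hermitian $X$. Let $\mathcal R_{q,y}$ be the channel that resets each qubit to $\varrho_y$ independently with probability $q$.

**Lemma 2.** If $\rho_0$ is $\eta$-sharp, then $\rho_t$ is $Ce^{CKt}\eta$-sharp and $\mathcal R_{q,y}\rho_0$ is $C\eta$-sharp. The states $\varrho_y^{\otimes n}$ are $Cn^{-1/2}$-sharp.

*Proof.* The first claim follows from (2), (6) and Lemma 1. The channel $\mathcal R_{q,y}$ is the evolution under unit-rate resets for a time $u$ with $q=1-e^{-u}$. This evolution satisfies $[P_uX]_1\le e^{-u}[X]_1$. Hence the integral in (2) is at most $C[X]_1^2/n$ for all $u$, which gives the second claim. Letting $u\to\infty$ gives the third. $\square$

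**Lemma 3.** Let $W$ be Hermitian with $\|\partial_jW\|\le w/n$ for all $j$. Some $Cn^{-1/8}$-sharp state satisfies $\rho(W)\le\lambda_{\min}(W)+Cwn^{-1/8}$.

*Proof.* We may take $w=1$ and $n$ large. Choose the largest $r$ with $\ell:=D^{r+1}\le n^{1/8}$. The ball $O_i$ of radius $r$ around node $i$ has at most $\ell$ nodes. Let $\rho$ minimize
$$
\rho(W)+\frac1{n\ell^2}\sum_i\operatorname{Ent}(\rho|_{O_i}),
$$
where $\operatorname{Ent}$ is the von Neumann entropy. Then $\rho(W)\le\lambda_{\min}(W)+1/\ell$. It remains to show that $\rho$ is sharp.

Let $X=\frac1n\sum_iX_i$, where $X_i$ is Hermitian, acts on $O_i$, and satisfies $\|X_i\|\le\frac12$ and $\rho(X_i)=0$. Define the states
$$
\rho_\pm=(I\pm X)^{1/2}\rho\,(I\pm X)^{1/2},\qquad\tilde\rho=\tfrac12(\rho_++\rho_-).
$$
The power series of the square root gives $|\tilde\rho(Y)-\rho(Y)|\le C\|[X,Y]\|$ for every $Y$. By (5), $\|[X,W]\|\le C\ell/n$. Each $O_i$ meets at most $\ell^2$ of the balls. Hence
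$$
|\tilde\rho(W)-\rho(W)|\le C\ell/n,\qquad\|(\tilde\rho-\rho)|_{O_i}\|_1\le C\ell^2/n .
$$
By the Fannes inequality, the entropies of $\tilde\rho|_{O_i}$ and $\rho|_{O_i}$ differ by at most $C\ell^3/n$.

Put $\Delta_i=\|(\rho_+-\rho_-)|_{O_i}\|_1$. By Pinsker's inequality, the mean of the entropies of $\rho_\pm|_{O_i}$ is at most $\operatorname{Ent}(\tilde\rho|_{O_i})-\Delta_i^2/8$. Comparing the minimizer $\rho$ with $\rho_\pm$ therefore gives $\frac1n\sum_i\Delta_i^2\le C\ell^3/n$. Consequently,
$$
2\rho(X^2)=\rho_+(X)-\rho_-(X)\le\frac1n\sum_i\Delta_i\le Cn^{-5/16}.
$$

Now let $X$ be any Hermitian operator with $[X]_1<1$. Take a corresponding decomposition with Hermitian $X_i$, and replace $X_i$ by $\Pi_{O_i^c}X_i$. By (5), this changes $X$ by at most $(2D)^{-r}\le Cn^{-1/8}$, and each term is within distance one of a scalar. After centering and rescaling, the previous bound applies. Thus $\operatorname{Var}_\rho X\le Cn^{-1/4}$. $\square$

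We call a state *sharp for horizon $T$* if it is $e^{-\Lambda K(T+1)}$-sharp. Each lemma below holds once $\Lambda=\Lambda(D,J,\lambda,\delta)$ is large enough. We enlarge $\Lambda$ a bounded number of times to absorb the losses in Lemma 2.

## Appendix B: A Response Estimate

Fix an admissible generator on $[0,T]$ and a solution $\rho_s$. A *history* on $[0,s]$ starts at $\rho_0$ and follows the generator, except for finitely many modifications of two kinds.

- An *intervention* replaces the current state by any state with the same marginal outside a set of at most $D+1$ nodes. Several interventions may occur at one time, including the endpoints.
- A *pause* is a time interval during which the swaps meeting one or two given nodes are turned off. Pauses do not overlap.

A history with $k$ interventions and pauses of total length $u$ has weight $w=e^{-\alpha(k+Ku)}$, where $\alpha=\lambda/(4+16D)$. Define
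$$
\|X\|_s=\sup w\,\|X\|_{\rho'},
$$
where the supremum is over histories on $[0,s]$ and $\rho'$ is the final state. Then $\|X\|_{\rho_s}\le\|X\|_s\le\|X\|$. Extending histories and using (1), we obtain for $r\le s$
$$
\begin{gathered}
\|P_{r,s}X\|_r\le\|X\|_s,\qquad \|P^{\setminus\mathbf j}_{r,s}X\|_r\le e^{\alpha K(s-r)}\|X\|_s,\\
\|\mathcal U_eX\|_s\le e^\alpha\|X\|_s,\qquad\|\mathcal TX\|_s\le C\|X\|_s ,
\end{gathered}\tag{8}
$$
where $P^{\setminus\mathbf j}$ is the propagator of $\mathcal G_{\setminus\mathbf j}$. For the last bound, expand $\mathcal TX$ into terms $OXO'$ with local Pauli strings $O,O'$. Then $\|OXO'\|_{\rho'}=\|X\|_{O'\rho'O'}$, and conjugation by $O'$ is an intervention.

We write $\mathrm d^-f\le g$ if $f(s-\tau)\le f(s)+\tau g(s)+o(\tau)$ as $\tau\downarrow0$, uniformly in $s$ for the fixed network. Such inequalities are integrated by iteration over a fine grid. For $q=1,2$, put
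$$
Z_q(X,s)=\Big(\sum_{\mathbf j}\|\partial_{\mathbf j}X\|_s^2\Big)^{1/2},
$$
where $\mathbf j$ ranges over ordered $q$-tuples of distinct nodes.

**Lemma 4.** If $-\dot X_s=\mathcal G_s^*X_s$, then $Z_q=Z_q(X_s,s)$ satisfies
$$
\mathrm d^-Z_1\le-2\beta Z_1+\frac{CK}{\sqrt n}\sum_j\|\partial_jX_s\|,\qquad
\mathrm d^-Z_2\le-2\beta Z_2+CZ_1+\frac{CK}n\sum_{i,j}\|\partial_i\partial_jX_s\|.
$$
The second inequality also holds if a continuous term $\mu(s)\cdot M$ is added to the equation.

*Proof.* Let $h_{\mathbf j}(s)=\|\partial_{\mathbf j}X_s\|_s$. By (7), $\partial_{\mathbf j}X_{s-\tau}$ equals, up to $o(\tau)$, the image under $P^{\setminus\mathbf j}_{s-\tau,s}$ of
$$
\partial_{\mathbf j}X_s+\tau K\sum_{e\cap\mathbf j\neq\emptyset}a_e(\mathcal U_e\partial_{e\mathbf j}X_s-\partial_{\mathbf j}X_s)+\tau[\partial_{\mathbf j},\mathcal L^*]X_s .
$$
By (8), we have entrywise
$$
h(s-\tau)\le(I-\tau KQ_q+\tau E)h(s)+\tau f+o(\tau),
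$$
where $E$ is a nonnegative matrix with $\ell^2$ norm at most $\alpha K(1+4D)+C\le2\beta$. For $q=1$, $f=0$. For $q=2$, the vector $f$ collects the terms $\mathcal T\partial_k$ and has $\ell^2$ norm at most $CZ_1$.

Let $h^0$ be the projection of $h$ onto the constants. The gap of $Q_q$ gives, for small $\tau$,
$$
|(I-\tau KQ_q)h|\le(1-4\beta\tau)|h|+4\beta\tau|h^0|.
$$
Since $|h^0|\le Cn^{-q/2}\sum_{\mathbf j}h_{\mathbf j}$, both inequalities follow. The last claim holds because $\partial_i\partial_jM=0$. $\square$

The next lemma compares the history seminorm with the seminorm of the true state.

**Lemma 5.** For Hermitian $X$ and $s\le T$,
$$
\|X\|_s\le C(\|X\|_{\rho_s}+z),\qquad z:=Z_1(X,s)+e^{CKT}n^{-1/2}\sum_j\|\partial_jX\|.
$$

*Proof.* Let $X_r=P_{r,s}X$ and $y=\|X\|_s$, so that $\|X_r\|_r\le y$. Lemmas 1 and 4 give $Z(r):=Z_1(X_r,r)\le Cze^{-\beta(s-r)}$. Take a history $\rho'_r$ of weight $w$ with $k$ interventions, and follow the quantity $\rho'_r(X_r^2)$.

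Between modifications its derivative is $\rho'_r(\Gamma(X_r))$, which is at most $CKZ(r)^2/w^2$ by (5) and (8). A pause adds at most $2D$ terms, each bounded by
$$
K\big|\,\|\mathcal U_eX_r\|^2_{\rho'_r}-\|X_r\|^2_{\rho'_r}\big|\le CKZ(r)y/w^2 .
$$
These contributions integrate to at most $C(z^2+zy)/w^2$.

An intervention on $S$ does not change the seminorm of $\Pi_SX_r$. By (5) and (8), the $l$-th intervention therefore changes $\rho'_r(X_r^2)$ by at most $Czy/w_l^2$. Here $w_l\ge we^{\alpha(k-l)}$ is the weight of the history stopped just after that intervention. The sum over $l$ is at most $Czy/w^2$.

Initially $\rho_0(X_0^2)\le\rho_s(X^2)$ by (1). Multiplying by $w^2$ and taking the supremum over histories gives $y^2\le\rho_s(X^2)+C(z^2+zy)$. This implies the claim. $\square$

**Lemma 6.** Let $\rho_0$ be sharp for horizon $T$, and let $A$ be a local average. There is a continuous $\mu:[0,T]\to\mathbb R^3$ such that the solution of
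$$
-\dot B_s=\mathcal G^*_sB_s-\mu(s)\cdot M,\qquad B_T=A,
$$
satisfies
$$
\sum_j\|\partial_jB_s\|_s\le Ce^{-\beta(T-s)},\qquad|\mu(s)|\le C\big(1+K|\rho_T(\bar\partial A)|\big)e^{-\beta(T-s)} .
$$

*Proof.* Put $b(s)=\rho_s(\bar\partial B_s)$ and choose $\mu=4\beta b$. This defines a linear equation with a Hermitian solution. Since $|\mu|\le CK[B_s]_4$, Lemma 1 and Grönwall's inequality give $[B_s]_4\le Ce^{CKT}$. If $\rho_0$ is $\eta$-sharp with $\eta=e^{-\Lambda K(T+1)}$, then any error of size $Ce^{CKT}\eta$ is at most $\omega:=e^{-\beta(T+1)}$ for large $\Lambda$. Recall that $\eta\ge n^{-1/2}$.

Write $g_j=\partial_jB_s$, and define
$$
N=\sqrt n\,Z_1(B_s,s),\qquad N_2=\sqrt n\,Z_2(B_s,s),\qquad N_\perp^2=n\sum_{j,a}\big\|g_j^a-\tfrac1n\bar\partial^aB_s\big\|_{\rho_s}^2 .
$$
Lemmas 1 and 4 give
$$
\mathrm d^-N_2\le-2\beta N_2+CN+CK\omega. \tag{9}
$$

Next, (7) can be rearranged as
$$
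-\dot g_j=\mathcal G^*g_j-K(Q_1g)_j+K\sum_ka_{jk}(\mathcal U_{jk}-\mathrm{id})(g_k-g_j)+[\partial_j,\mathcal L^*]B_s-\mu/n .
$$
Since $g_k$ acts trivially on node $k$, we have $(\mathcal U_{jk}-\mathrm{id})g_k=(\sigma^{(k)}-\sigma^{(j)})\cdot\partial_jg_k$. Thus the third term is controlled by $N_2$. Subtracting the mean over $j$ removes $\mu$. The seminorm in $N_\perp$ comes from an inner product, so the gap of $Q_1$ applies to it. Using (1) for the first term, we obtain
$$
\mathrm d^-N_\perp\le-4\beta N_\perp+CKN_2+CN. \tag{10}
$$
Because $\bar\partial$ commutes with $\mathcal Q$,
$$
-\dot b=\rho_s\big([\bar\partial,\mathcal L^*]B_s\big)-\mu,\qquad\big|\rho_s\big([\bar\partial,\mathcal L^*]B_s\big)\big|\le CN. \tag{11}
$$

By Lemmas 1 and 2, $\operatorname{Var}_{\rho_s}(\bar\partial^aB_s)\le\omega^2$. Apply Lemma 5 to each $g_j^a-b_a/n$ and sum the squares. Since $\sum_k\|\partial_k g_j\|\le Ce^{CKT}/n$, this gives
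$$
\sqrt n\,Z_1(B_s-b\cdot M,s)\le C(N_\perp+N_2+\omega). \tag{12}
$$
In particular, $N\le C(N_\perp+N_2+|b|+\omega)$.

Let $\mathcal V=N_\perp+|b|+\Theta N_2$. Choose the constant $\Theta\ge1$ so that the coefficient $CK$ in (10) is at most $\beta\Theta/2$. Then (9)–(12) give
$$
\mathrm d^-\mathcal V\le\big(-\tfrac32\beta+C\big)\mathcal V+CK\omega .
$$
Also $\mathcal V(T)\le C$. For large $K$, it follows that $N\le Ce^{-\beta(T-s)}$. The first claim follows by the Cauchy–Schwarz inequality. Integrating (11) gives $|b(s)|\le(|b(T)|+C/K)e^{-\beta(T-s)}$, which is the second claim. $\square$

## Appendix C: Proof of Theorems 1 and 2

The *defect* of a local average $A$ in a state $\rho$ is $r_A(\rho)=\rho(A)-\bar A(\rho(M))$. We show first that it is small, and then that it is almost a Lipschitz function of $\rho(M)$.

A *reset path* is a continuous family of states $\rho^p_0$, $p\in[0,1]$, that on each half of the interval has the form $\mathcal R_{q(p),y}\rho$, with $q$ affine and $|q'|\le2$.

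**Lemma 7.** Let $\rho^p_s$ solve admissible equations on $[0,T]$, starting from a reset path of states that are sharp for horizon $T$. Suppose the local terms of the generators are $\iota(s)$-Lipschitz in $p$, and $m^p(s)=\rho_s^p(M)$ is $\kappa(s)$-Lipschitz in $p$, where $\iota$ and $\kappa$ are bounded and measurable. Put $\eta_A=\sup_p|r_{\bar\partial A}(\rho^p_T)|$. Then $p\mapsto r_A(\rho_T^p)$ has Lipschitz constant at most
$$
Ce^{-\beta T}+C\int_0^Te^{-\beta(T-s)}\big[\iota(s)+(1+K\eta_A)\kappa(s)\big]ds .
$$

*Proof.* Fix $p$. Apply Lemma 6 along $\rho^p$ to $A'=A-\nabla\bar A(m^p(T))\cdot M$, which is a bounded multiple of a local average. Note that $|\rho^p_T(\bar\partial A')|\le\eta_A$. For another parameter $p'$,
$$
(\rho^{p'}_T-\rho^p_T)(A')=(\rho_0^{p'}-\rho^p_0)(B_0)+\int_0^T\Big[\rho_s^{p'}\big((\mathcal G_s^{p'}-\mathcal G_s^p)^*B_s\big)+\mu\cdot(m^{p'}-m^p)\Big]ds .
$$
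Divide by $|p'-p|$ and let $p'\to p$. The left side differs from the difference quotient of $r_A$ by $o(1)$. In the integral, $\rho^{p'}_s$ may be replaced by $\rho_s^p$ with error $o(1)$. The first integrand is then at most $C\iota(s)\sum_j\|\partial_jB_s\|_s$, by (5) and (8). The second is at most $|\mu|\kappa$.

For the initial term, $\partial_q\mathcal R_{q,y}\rho$ is a sum over $j$ of differences of two states. Both states in the $j$-th difference agree with $\mathcal R_{q,y}\rho$ outside node $j$. They are thus reached by one intervention, and their difference vanishes on $\Pi_jB_0$. Hence the initial term contributes at most $C\sum_j\|\partial_jB_0\|_0$.

Lemma 6 now gives the stated bound on the pointwise Lipschitz constant at every $p$. The same bound then holds on $[0,1]$. $\square$

**Lemma 8.** If $\rho_0$ is sharp for horizon $T$, then $|r_A(\rho_t)|\le C(e^{-\beta t}+1/K)$ for every local average $A$ and every $t\le T$.

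*Proof.* First let $t\le1$. We use induction on the largest number of nontrivial factors in the Pauli expansions of the $A_j$. This number is at most $D+1$, and the claim is trivial when it is zero.

Use the generators $p\mathcal L_s+K\mathcal Q$ and the initial states $\mathcal R_{1-p,m(0)}\rho_0$. At $p=0$, the solution is the constant state $\varrho_{m(0)}^{\otimes n}$, whose defect is zero. We have $\iota\le C$. Duhamel's formula and the $\ell^1$ bound in Lemma 1 give $\kappa\le C$. The induction hypothesis, applied to $\bar\partial A$ along each member of the family, gives $\eta_A\le C(e^{-\beta t}+1/K)$. Lemma 7 on $[0,t]$ completes the induction.

For $t>1$, restart at time $t-1$ using Lemma 2, and note that $e^{-\beta}\le C/K$. $\square$

**Lemma 9 (Squeezing).** Let $T\ge1$. Let $\rho^0_s,\rho^1_s$ solve (3) from states that are sharp for horizon $T$, and suppose that $|m^0|,|m^1|\le1-\delta$ on $[0,T]$. Then every local average $A$ satisfies
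$$
|r_A(\rho_T^1)-r_A(\rho^0_T)|\le\frac CK|m^1(T)-m^0(T)|+Ce^{-\beta T/2}.
$$

*Proof.* We join the two solutions by controlled solutions whose means are exactly $x^p=(1-p)m^0+pm^1$. Put $y=x^{1/2}(0)$. Take $\rho^p_0=\mathcal R_{2p,y}\rho^0_0$ for $p\le\frac12$, and $\rho_0^p=\mathcal R_{2-2p,y}\rho_0^1$ for $p\ge\frac12$. These states have means $x^p(0)$.

Add to (3), at every node $j$, the term
$$
\rho\mapsto\Big(\frac{|v|}\delta\varrho_{x^p}+\frac12v\cdot\sigma\Big)\otimes\operatorname{tr}_j\rho-\frac{|v|}\delta\rho,\qquad v=\dot x^p(s)-\rho_s^p(V).
$$
This term resets the qubit, at rate $|v|/\delta$, to the Bloch vector $x^p+\delta v/|v|\in\mathbb B$. The resulting equation is locally Lipschitz in $(\rho,p)$. Its solution remains a state, exists on $[0,T]$, and is Lipschitz in $p$. Since $|v|\le2v_*$, the generator along each solution is admissible.

The mean satisfies $\frac d{ds}(m^p-x^p)=-\frac{|v|}\delta(m^p-x^p)$, so $m^p=x^p$. At $p=0,1$, uniqueness shows that $v=0$ and that we recover the given solutions.

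Let $\kappa=|m^1-m^0|$, and let $\phi(s)$ be the Lipschitz constant of $p\mapsto\rho^p_s(V)$. Since $|\dot m^1-\dot m^0|\le\phi$, we can take $\iota=C(\phi+\kappa)$. Apply Lemma 7 on $[0,t]$ to the components of $V$, with the trivial bound $\eta_A\le C$. This gives
$$
\phi(t)\le C\kappa(t)+Ce^{-\beta t}+C\int_0^te^{-\beta(t-s)}(\phi+K\kappa)\,ds .
$$
We also have $\kappa(t)\le\kappa(T)+\int_t^T\phi$.

Let $\phi^*$ and $\kappa^*$ be the suprema over $[0,T]$ of $\phi$ and $\kappa$, each multiplied by $e^{-\beta(T-t)/2}$. They are finite, and the two inequalities give
$$
\phi^*\le C\kappa^*+Ce^{-\beta T/2}+C\phi^*/K,\qquad\kappa^*\le\kappa(T)+2\phi^*/\beta .
$$
For large $K$, it follows that $\phi^*+\kappa^*\le C(\kappa(T)+e^{-\beta T/2})$.

Finally, apply Lemma 7 to $A$ on $[0,T]$. Since $T\ge1$, Lemma 8 gives $\eta_A\le C/K$. The Lipschitz constant of $r_A(\rho^p_T)$ is therefore at most $Ce^{-\beta T}+C(\phi^*+\kappa^*)/K$. $\square$

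**Construction of the corrected symbols.** Let $\mathcal S$ be the set of $Cn^{-1/8}$-sharp states, with $C$ large enough to include the states of Lemma 3 and all $\varrho_y^{\otimes n}$. Put $T_n=c_1K^{-1}\log n$, where $c_1$ is a small constant. The condition $n\ge e^{CK}$ ensures that $T_n\ge4$. By Lemma 2, a solution started in $\mathcal S$ is $n^{-1/16}$-sharp, and sharp for horizon $T_n$, at all times $t\le T_n$.

Along such a solution, Lemma 8 gives
$$
|\dot m-F(m)|\le C(e^{-\beta t}+1/K). \tag{13}
$$
Hence $|m(t)-\Phi_1(m(t-1))|\le C/K$. By Assumption 2, $|m(t)|\le1-\delta$ for $1\le t\le T_n$.

Take two such solutions and two times $t,t'\in[2,T_n]$. Apply Lemma 9 to the intervals of length $\min(t,t')-1$ that end at $t$ and $t'$. With $\zeta(t)=C_1e^{-\beta t/4}$ and a suitable constant $C_1$, we obtain
$$
|r_A(\rho_t)-r_A(\rho'_{t'})|\le\frac{C_1}K|m(t)-m'(t')|+\zeta(t)+\zeta(t'). \tag{14}
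$$
Following McShane's extension formula [22], define
$$
R_A(x)=\inf\Big\{r_A(\rho_t)+\frac{C_1}K|x-m(t)|+\zeta(t)\ :\ \rho_0\in\mathcal S,\ 2\le t\le T_n\Big\}.
$$
This function is $(C_1/K)$-Lipschitz. Its definition and (14) give $|R_A(m(t))-r_A(\rho_t)|\le\zeta(t)$. By Lemma 8, truncating $R_A$ to $[-C/K,C/K]$ preserves this bound. After truncating, mollify at scale $1/n$.

Set $\bar A_K=\bar A+R_A$. Apply the same construction to the components of $V$, and set $F_K=F+R_V$. The $C^1$ bounds hold. For $\rho_0\in\mathcal S$ and $2\le t\le T_n$,
$$
|\rho_t(A)-\bar A_K(m(t))|+|\dot m(t)-F_K(m(t))|\le C(\zeta(t)+1/n). \tag{15}
$$

**Passage to all states and all times.** For Lipschitz $f$, let $\hat f$ be the observable with $\rho_t(\hat f)=\int f\,d\nu_t$. Changing one outcome $\xi_j$ moves the measured point by at most $6/n$. Hence $\|\partial_j\hat f\|\le C\operatorname{Lip}(f)/n$.

The vector $\frac3n\sum_j\xi_j$ has mean $m$, and the variances of its components differ from those of $M$ by $O(1/n)$. Therefore
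$$
\int|x-m(t)|\,d\nu_t\le Cn^{-1/16}\qquad(\rho_0\in\mathcal S,\ t\le T_n). \tag{16}
$$

Let $f$ be 1-Lipschitz and $s\in[0,1]$, and put
$$
W_t=P_{t+s}\hat f-P_t\,\widehat{f\circ\Phi^K_s}.
$$
For $2\le t\le T_n-1$, (15) and (16) give $|\rho(W_t)|\le C(\zeta(t)+n^{-1/16})$ for all $\rho\in\mathcal S$. Lemma 1 gives $\|\partial_jW_t\|\le Cn^{1/16}/n$ if $c_1$ is small. Applying Lemma 3 to $\pm W_t$ yields
$$
\|W_t\|\le C(\zeta(t)+n^{-1/16}).
$$
This is a bound in operator norm, so it covers every initial state. Since $W_{t+u}=P_uW_t$, the norm is nonincreasing in $t$. Moreover $\zeta(T_n-1)\le Cn^{-c}$. Thus $\|W_t\|\le\varepsilon(t)$ for all $t\ge2$, which proves Theorem 1.

The same argument with $W_t=P_t\big(A-\widehat{\bar A_K}\big)$ proves the first claim of Theorem 2. The constants are uniform in $A$. Choosing each $A_j$ to attain the corresponding trace norm gives (4). $\square$

## Appendix D: Proof of Theorem 3

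Let $u(t)=\int|x-x_K|\,d\nu_t$. Iterating Theorem 1 over an interval of length $\tau$ gives $u(t+\tau)\le\frac12u(t)+C'\varepsilon(t)$ for $t\ge2$. Hence $u(t)\le C'(e^{-c't}+n^{-c})$. This bound applies also to a stationary solution, with $t\to\infty$. Inequality (4) then gives the bound on the reduced states.

Suppose now that $F$ has a globally attracting equilibrium with Hurwitz Jacobian. For some $\tau\ge1$, the map $\Phi_\tau$ is $\frac14$-Lipschitz on $\mathbb B$, and its image lies in $(1-2\delta)\mathbb B$. The difference $\Phi^K_\tau-\Phi_\tau$ is $O(1/K)$ in $C^1(\mathbb B)$. For large $K$, the map $\Phi_\tau^K$ is therefore a $\frac12$-contraction of $\mathbb B$. Take $x_K$ to be its fixed point. $\square$

## Appendix E: Proof of Theorem 4

We use an operator version of the exponential drift argument [23]. Constants may depend on $U,\epsilon,K$, and we may assume that $n$ is large. Choose $C_2$ such that $F_K\cdot\nabla U\le C_2U^2-\epsilon$ on $\mathbb B$.

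**Step 1: a drift inequality.** Let $\eta>0$ be small, and choose $t_0\ge2$ with $\zeta(t_0)\le\eta$. Let $O_i$ be the ball of a fixed radius $r$ around node $i$, and define
$$
Y=\frac1n\sum_i\Pi_{O_i^c}P_{t_0}\sigma^{(i)} .
$$
By Lemma 1 and (5), the part $Z_i$ discarded from $P_{t_0}\sigma^{(i)}$ satisfies $\|Z_i\|\le C'(2D)^{-r}$ and $\|\partial_jZ_i\|\le C'(2D)^{-\max(r,d(i,j))}$, with $C'$ independent of $r$. Since $\|\mathcal G^*Z_i\|\le CK\sum_j\|\partial_jZ_i\|$, we can choose $r$ so that
$$
\|Y-P_{t_0}M\|+\|\mathcal G^*(Y-P_{t_0}M)\|\le\eta .
$$
Let $W=U(Y)$, with all products symmetrized. Both $nW$ and $n\mathcal G^*W$ are sums of terms on boundedly many nodes, with bounded total norm at each node.

Let $\rho\in\mathcal S$ and $y=\rho(Y)$. The components of $Y$ have variance $O(n^{-1/4})$. On products of these components, $\mathcal G^*$ obeys the Leibniz rule up to $O(1/n)$, because the correction is a sum of $O(n)$ products of two commutators of size $O(1/n)$. Remove the outer factors of each product one at a time by the Cauchy–Schwarz inequality. This gives
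$$
\rho(W^k)=U(y)^k+O(n^{-1/8})\quad(k=1,2),\qquad\rho(\mathcal G^*W)=\nabla U(y)\cdot\rho(\mathcal G^*Y)+O(n^{-1/8}).
$$
By (15), the vectors $y$ and $\rho(\mathcal G^*Y)$ are within $C\eta$ of $m(t_0)$ and $F_K(m(t_0))$, respectively. Take $\eta$ small in terms of $U$, $\epsilon$ and $C_2$. Lemma 3 then gives the operator inequality
$$
\mathcal G^*W\le C_2W^2-\epsilon/2. \tag{17}
$$

**Step 2: an almost monotone observable.** Let $O$ act on at most $D+1$ nodes. Each commutator with $nW$ enlarges the support of a term by a bounded amount. Hence $\|\mathrm{ad}_{nW}^kO\|\le k!\,C'^k\|O\|$, as in [24].

Put $X=e^{\theta nW}$ with $\theta>0$ small. Then $X^{\pm1/2}OX^{\mp1/2}=O\pm\frac\theta2[nW,O]$, up to an error $C'\theta^2\|O\|$. Insert this into each of the $O(n)$ local terms of $\mathcal G^*$. The terms of order zero cancel, and those of order one sum to $\theta n\,\mathcal G^*W$. By (17), for a small fixed $\theta$,
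$$
X^{-1/2}(\mathcal G^*X)X^{-1/2}\le\theta n\,\mathcal G^*W+C'\theta^2n\le\theta n(C_2W^2-\epsilon/4).
$$
Let $\Psi=I-(I+X)^{-1}$. Differentiating the second inequality of (1) at time zero gives
$$
\mathcal G^*\Psi\le(I+X)^{-1}(\mathcal G^*X)(I+X)^{-1}\le\frac{\theta n(C_2W^2-\epsilon/4)}{4\cosh^2(\theta nW/2)}\le C'e^{-c'n}. \tag{18}
$$
The last step holds because the numerator is negative when $|W|<(\epsilon/4C_2)^{1/2}$.

**Step 3: return to the collective law.** Let $h$ be a smooth function that increases from 0 to 1 on $[\epsilon/5,2\epsilon/5]$ and is constant elsewhere. Put $f=h(U-\epsilon/2)$. For small $\eta$, we have $f(m(t_0))\le h(U(y))$ for every $\rho\in\mathcal S$. By (16) and Step 1,
$$
\rho\big(P_{t_0}\hat f-h(W)\big)\le C'n^{-c'}\qquad(\rho\in\mathcal S).
$$
Smooth functions are operator Lipschitz on bounded intervals, so $\|\partial_jh(W)\|\le C'/n$. Lemma 3 therefore extends this bound to all states. Since $h(W)\le\Psi+e^{-c'n}$, and $f=1$ where $U\ge\epsilon$,
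$$
\nu_t(U\ge\epsilon)\le\rho_{t-t_0}(\Psi)+C'n^{-c'} .
$$
The same argument with $-U$, $-W$ and $I-\Psi$ gives $\rho_{t'-t_0}(\Psi)\le\nu_{t'}(U>-\epsilon)+C'n^{-c'}$. Combining these bounds with (18) proves the first claim.

For the second claim, let $U_\pm$ be local quadratic Lyapunov functions at $x^\pm$, minus a small constant. For suitable $\epsilon$, the sets $\{U_\pm<\epsilon\}$ are disjoint and $U_\pm(x^\pm)\le-2\epsilon$. The drift hypothesis holds for large $K$. By (13) and exponential stability, the two means stay within $O(1/K)$ of $x^\pm$ up to time $T_n$. Then (16) gives $\nu^\pm_{t_0}(U_\pm>-\epsilon)\le C'n^{-c'}$.

After decreasing $c'$, the first claim shows that the collective measurement distinguishes the two solutions with error $C'n^{-c'}$ for $t_0\le t\le e^{c'n}$. Earlier times follow because trace distance is nonincreasing. $\square$

## Appendix F: Proof of Theorem 5

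By Lemma 2, the initial state is sharp for horizon $t$. Write $\eta$ for any quantity bounded by $Ce^{Ct}/K$. Lemma 8 and Grönwall's inequality give $|m(s)-\Phi_s(x_0)|\le\eta$ for $s\le t$.

Use the notation of Lemma 6 with $T=t$, $A=u\cdot M$ and $\mu=0$. Relations (9)–(12) remain valid. Now $N\le Ce^{Ct}$ by Lemma 1, and $N_2=N_\perp=0$ at time $t$. Hence $N_2+N_\perp\le\eta$. By (12), the remainder $Y_s=B_s-b(s)\cdot M$ satisfies $\sqrt n\,Z_1(Y_s,s)\le\eta$.

Equation (11) becomes $-\dot b=\rho_s(\bar\partial(b\cdot V))+O(\eta)$. By Lemma 8, $b$ is within $\eta$ of the solution of
$$
-\dot b_0=F'(\Phi_s(x_0))^\top b_0,\qquad b_0(t)=u .
$$

We now evaluate (2). Swaps commute with $M$, so their contribution to $n\rho_s(\Gamma(B_s))$ is at most $CKnZ_1(Y_s,s)^2\le\eta$. In the other terms, replacing $B_s$ by $b_0\cdot M$ costs $\eta$. By Lemma 8, these terms integrate to $\int_0^tb_0^\top Gb_0\,ds+O(\eta)$.

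For the initial variance, the maps $Y\mapsto\operatorname{tr}_j(\varrho_{x_0}^{(j)}Y)$ are commuting orthogonal projections for the form $\rho_0(X^\dagger Y)$. This gives the Efron–Stein bound
$$
\operatorname{Var}_{\rho_0}Y_0\le\sum_j\|(\sigma^{(j)}-x_0)\cdot\partial_jY_0\|_{\rho_0}^2\le C\eta^2/n .
$$
Therefore
$$
n\operatorname{Var}_{\rho_t}(u\cdot M)=b_0(0)^\top\Sigma(0)b_0(0)+\int_0^tb_0^\top Gb_0\,ds+O(\eta).
$$
Since $\frac d{ds}(b_0^\top\Sigma b_0)=b_0^\top Gb_0$, the right side equals $u^\top\Sigma(t)u+O(\eta)$. $\square$
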